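# Matrix Games and the Limits of the Configuration LP for Per-User Scheduling

Claude

*Autonomous unpublished manuscript*

## Abstract

Gandhi, Khuller, Parthasarathy & Srinivasan asked how far below twice the optimum the makespan on unrelated machines can be brought, if each job may be rejected with a small probability. We determine how far the two standard linear programs can go. Let $T$ be a makespan for which the LP is feasible, and let $\epsilon>0$ be sufficiently small. We show that:

- for the configuration LP, makespan $(2-\epsilon)T$ can force the rejection of an $\Omega\big(\epsilon\log\log(1/\epsilon)/\log(1/\epsilon)\big)$ fraction of the jobs, even if the LP uses joint configurations for any fixed number of machines;
- this is tight up to a constant factor, and can be attained as a bound on the rejection probability of every job; and
- the integrality gap of the configuration LP with at most $n$ jobs is $2-\Theta\big(\log n/(n\log\log n)\big)$.

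Both the lower and the upper bound come from the smallest positive value of an integer matrix game. For the assignment LP, we show that the best acceptance probability at makespan $\lambda T$ is exactly $1/(3-\lambda)$, for all $\lambda\in[1,2)$. Our lower bounds are integrality gaps and do not assert computational hardness.

## 1 Introduction

A scheduler that may turn down a few jobs can often finish the others sooner. If the rejections are random, each user can be promised a high probability of service. Gandhi, Khuller, Parthasarathy & Srinivasan [10] studied such *per-user* guarantees for unrelated parallel machines, as a way around the factor 2 of Lenstra, Shmoys & Tardos [14]. We ask how much their tradeoff can be improved by LP rounding. We first fix the setting.

There is a set $J$ of $n$ jobs, and job $j$ has *size* $p_{ij}>0$ on machine $i$. A *partial schedule* assigns some jobs to machines and *rejects* the rest. A relaxation *supports* the pair $(p,\lambda)$ if, whenever it is feasible for a target $T$, some random partial schedule has the following two properties.

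**(G1): Acceptance.** No job is rejected with probability more than $1-p$.

**(G2): Makespan.** In every outcome, all machine loads are at most $\lambda T$.

The *assignment LP* asks for $x_{ij}\ge 0$ with $\sum_i x_{ij}=1$ for all $j$, with $\sum_j p_{ij}x_{ij}\le T$ for all $i$, and with $x_{ij}=0$ when $p_{ij}>T$. It is shown in [10] that this LP supports $(1-e^{-t},1+t)$ for $0<t<1$. The same paper conjectures that the pairs $(p,2p)$, $1/2\le p\le1$, can be achieved efficiently with respect to the optimal makespan $OPT$. At makespan $(2-\epsilon)OPT$, this means rejection probability $\epsilon/2$.

A *configuration* of machine $i$ is a set of jobs of total size at most $T$ on $i$. Let $P_i$ be the convex hull of the indicator vectors of these sets, and write $x_i=(x_{ij})_{j\in J}$. The *configuration LP*, denoted $\mathrm{CLP}(T)$, requires that $\sum_i x_{ij}=1$ for all $j$ and that $x_i\in P_i$ for all $i$. We also consider a stronger relaxation $\mathrm{CLP}_k(T)$. It requires in addition that, for every set $S$ of at most $k$ machines, the vectors $(x_i)_{i\in S}$ are the marginals of a random choice of *pairwise disjoint* configurations. Thus $\mathrm{CLP}_1=\mathrm{CLP}$.

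Define
$$\rho(\epsilon)=\epsilon\cdot\frac{\log\log(1/\epsilon)}{\log(1/\epsilon)}.$$
Our main result is that, for every fixed $k$ and all sufficiently small $\epsilon$, *the least rejection probability that $\mathrm{CLP}_k$ supports at makespan $(2-\epsilon)T$ is $\Theta(\rho(\epsilon))$*; see Theorems 3.3 and 4.6. So the linear rate conjectured in [10] can be beaten as $\epsilon\to0$, but these relaxations can beat it only by a factor of order $\log(1/\epsilon)/\log\log(1/\epsilon)$.

An example shows what the lower bound must accomplish. It uses a gadget from the proof by Verschae & Wiese [17] that the configuration LP has integrality gap 2. Take $h$ pairs of machines, each consisting of a main and a side machine. Each pair has $h$ jobs of its own, of size $1/h$ on the main machine and size 1 on the side machine. One further job has size 1 on all main machines. Then $\mathrm{CLP}(1)$ is feasible: a main machine takes the shared job with probability $1/h$ and all its own jobs otherwise, and a side machine takes one random job. Yet scheduling all $h^2+1$ jobs needs makespan at least $2-1/h$. This forces a rejected fraction of order $\epsilon^2$. We will replace the $h\approx1/\epsilon$ equal jobs of each pair by $O(\log h/\log\log h)$ unequal ones. Their sizes come from one player's optimal strategy in a zero-sum game, and the LP solution comes from the other player's.

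**Organization of the paper.** Section 2 proves the two facts on matrix games that we need. Section 3 constructs the lower bound, and Section 4 gives the matching rounding algorithm. Section 5 discusses related work and open questions. Appendix A determines the exact tradeoff for the assignment LP, which falls short of the conjectured one for all $1<\lambda<2$.

**A note to the reader.** The lower bound uses only Sections 2 and 3. We scale sizes so that $T=1$ in all proofs.

## 2 Matrix Games with Small Positive Value

The *value* of a matrix $B$ is
$$v(B)=\max_\mu\min_c\,(\mu^{\top}B)_c=\min_s\max_u\,(Bs)_u,$$
where $\mu$ and $s$ range over probability vectors on the rows and on the columns. Rescaling $\mu$ shows that the following program is feasible exactly when $v(B)>0$, and that in this case
$$\frac1{v(B)}=\min\Big\{\sum_u y_u:\ y\ge0,\ y^{\top}B\ge\mathbf 1^{\top}\Big\}.\tag{1}$$
We need to know how small a positive value can be. The first bound is standard.

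**Lemma 2.1** *Let $B$ be an integer matrix with $d$ columns and entries of absolute value at most $N$. If $v(B)>0$, then $v(B)\ge(dN)^{-d}$.*

**Proof:** Take an optimal vertex of (1). Its nonzero coordinates solve a nonsingular $r\times r$ system of tight constraints, for some $r\le d$. By Cramer's rule, each is at most $r!\,N^{r-1}$. Their sum is at most $d\cdot d!\,N^d\le(dN)^d$. □

The order $d^{-\Theta(d)}$ is attained with entries in $\{-1,0,1\}$. This phenomenon is due to Håstad [12] and Alon & Vu [1], and was studied for games in [11]. Since we need a value within a constant factor of a prescribed number, we give a direct construction.

**Lemma 2.2** *For all sufficiently small $\epsilon>0$, there is a $\{-1,0,1\}$-matrix $B$ with $O(\log(1/\epsilon)/\log\log(1/\epsilon))$ columns and $\epsilon/3\le v(B)\le\epsilon$.*

**Proof:** Let $m$ be the least power of two with $m^m\ge1/\epsilon$, so that $m=O(\log(1/\epsilon)/\log\log(1/\epsilon))$. Let $t$ be the largest integer with $8m^{t+4}\le1/\epsilon$. For small $\epsilon$, we have $0\le t<m$.

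We first build a matrix with a large inverse. Let $H$ be an $m\times m$ Hadamard matrix: its entries are $\pm1$, and $H^{\top}H=mI$. Let $U$ be the $m\times m$ matrix with $U_{r,r+1}=1$ for $1\le r\le t$ and zeros elsewhere. The largest entry of
$$Z=(I-mU)^{-1}=\sum_{r=0}^t m^rU^r$$
is $m^t$. Direct multiplication shows that
$$A=\begin{pmatrix}I&H^{\top}\\ HU&I\end{pmatrix}\qquad\text{has inverse}\qquad\begin{pmatrix}Z&-ZH^{\top}\\-HUZ&I+HUZH^{\top}\end{pmatrix}.$$
The entries of $A$ lie in $\{-1,0,1\}$. The largest absolute value $\chi$ of an entry of $A^{-1}$ satisfies $m^t\le\chi\le2m^{t+2}$.

Next we turn $A$ into a game. Suppose $\chi$ is attained in column $u$ of $A^{-1}$. Negating a column of $A$ negates the corresponding row of $A^{-1}$, so after some negations we may assume that column $u$ of $A^{-1}$ is nonnegative. Let $B_0$ consist of the rows of $A$ and the rows of $-A$. For $B_0$, program (1) amounts to minimizing $\|y\|_1$ over real vectors with $y^{\top}A\ge\mathbf 1^{\top}$. These are the vectors $y^{\top}=b^{\top}A^{-1}$ with $b\ge\mathbf 1$. All of them have $y_u\ge\chi$, and $b=\mathbf 1$ gives $\|y\|_1\le4m^2\chi$. By the choice of $t$,
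$$\frac1{8m^5\epsilon}<m^t\le\frac1{v(B_0)}\le8m^{t+4}\le\frac1\epsilon.$$

Finally, we adjust the value using the operation
$$B\ \longmapsto\ \begin{pmatrix}B&-\mathbf 1\\ \mathbf 0^{\top}&1\end{pmatrix}.\tag{2}$$
In (1), the new column forces the new variable to be at least one plus the sum of the old variables. Hence (2) replaces $1/v$ by $2/v+1$. Starting from $B_0$, apply it until $1/v\ge1/\epsilon$. This takes at most $\log_2(8m^5)$ steps and ends with $1/v\le3/\epsilon$. The result has $2m+O(\log m)$ columns. □

## 3 A Lower Bound for the Configuration LP

We now convert any $\{-1,0,1\}$-game of positive value into a scheduling instance. The number of columns governs the number of jobs, and the value governs the distance of the makespan from 2.

### 3.1 The instance

Fix $k\ge1$ and a $\{-1,0,1\}$-matrix $B$ of value $v>0$, with rational optimal strategies $\mu$ and $s$. Delete the columns with $s_c=0$, and let $d$ be the number remaining. We still have
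$$Bs\le v\mathbf 1,\qquad \mu^{\top}B\ge v\mathbf 1^{\top},\qquad\sum_{c=1}^d s_c=1.\tag{3}$$

There are $q=\lceil1+1/v\rceil$ *main* machines, and one *special* job that has size 1 on each of them. For every main machine and every column $c$, we add a *chain* of new jobs $j_0,\dots,j_k$ and new *side* machines $i_1,\dots,i_k$. Their sizes are as follows.

- Jobs $j_{r-1}$ and $j_r$ have size 1 on $i_r$.
- The two *end jobs* $j_0$ and $j_k$ have size $s_c/(1+v)$ on the chain's main machine.

All sizes not specified equal 2. The instance has $(k+1)dq+1$ jobs.

### 3.2 Analysis

**Lemma 3.1** *Every schedule of all the jobs has makespan greater than $2-v$.*

**Proof:** We may assume that the makespan is less than 2. Then no job is placed where it has size 2, and each side machine runs at most one job. A chain has $k+1$ jobs and $k$ side machines, so at least one of its end jobs runs on its main machine. The main machine that receives the special job therefore has load at least
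$$1+\sum_c\frac{s_c}{1+v}=1+\frac1{1+v}>2-v.\qquad\square$$

**Lemma 3.2** *The relaxation $\mathrm{CLP}_k(1)$ is feasible.*

**Proof:** Let $x$ split the special job equally among the main machines. Every other job has exactly two machines on which its size is at most 1, and $x$ puts half of it on each.

We first choose random configurations for the main machines. One of them, picked uniformly, takes the special job alone. Each of the others draws a row $u$ from $\mu$. It then takes $1+B_{uc}$ of the two end jobs of its chain $c$, for every $c$, choosing uniformly when this number is 1. By (3), its load is
$$\sum_c\frac{(1+B_{uc})s_c}{1+v}=\frac{1+(Bs)_u}{1+v}\le1.$$
A given end job of a chain $c$ is taken with probability
$$\beta_c=\Big(1-\frac1q\Big)\frac{1+(\mu^{\top}B)_c}{2}\ge\frac1{1+v}\cdot\frac{1+v}{2}=\frac12.$$
We retain each end job that was taken with probability $1/(2\beta_c)$. The main machines now hold disjoint configurations with marginals $x$.

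Now fix a set $S$ of at most $k$ machines, and consider any chain. Together with its main machine it involves $k+1$ machines, so one of the following cases occurs.

**Case 1: The main machine is not in $S$.** Toss one fair coin. Either every $i_r$ takes $j_{r-1}$, or every $i_r$ takes $j_r$.

**Case 2: The main machine is in $S$, and some $i_a$ is not.** For $r<a$, machine $i_r$ takes $j_r$ if the main machine holds $j_0$, and takes $j_{r-1}$ otherwise. For $r>a$, machine $i_r$ takes $j_{r-1}$ if the main machine holds $j_k$, and takes $j_r$ otherwise.

In both cases, each side machine in $S$ takes each of its two jobs with probability $1/2$, and no job is held by two machines of $S$. Doing this for all chains gives the required distribution for $S$. □

Take $B$ from Lemma 2.2. Then $v\le\epsilon$ and $q\le5/\epsilon$, so the number of jobs is $O(kd/\epsilon)=O(k/\rho(\epsilon))$. We obtain our main lower bound:

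**Theorem 3.3** *For all sufficiently small $\epsilon>0$ and all $k\ge1$, there is an instance with $O(k/\rho(\epsilon))$ jobs for which $\mathrm{CLP}_k(1)$ is feasible, but every partial schedule of makespan at most $2-\epsilon$ rejects a job. Every such schedule thus rejects an $\Omega(\rho(\epsilon)/k)$ fraction of the jobs, and every distribution over such schedules rejects some job with probability $\Omega(\rho(\epsilon)/k)$. The implied constants are absolute.*

For a simpler family, start from the $1\times1$ matrix $(1)$ and apply only (2). With $d$ columns the value is $1/(2^d-1)$. For $k=1$, this already gives the bound $\Omega(\epsilon/\log(1/\epsilon))$.

## 4 Rounding the Configuration LP

We now show that Theorem 3.3 is tight for fixed $k$. Sections 4.1–4.3 assume that the jobs have weights $w_j>0$ of total $W$, and bound the rejected weight. Section 4.4 derives the per-user guarantee.

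Fix a solution $x$ of $\mathrm{CLP}(1)$. Let $L$ be the largest integer with $L^{10L}\le1/\epsilon$, so that $\epsilon/L=\Theta(\rho(\epsilon))$. We take $\epsilon$ small enough that $L$ exceeds a suitable absolute constant.

### 4.1 Slots and critical machines

We use the slots of Shmoys & Tardos [16]. Fix a machine $i$ and a nonnegative vector $y$ supported on jobs of size at most 1. The *mass* of a set of jobs is the sum of its values $y_j$, and its *volume* is the sum of its values $p_{ij}y_j$. Let $V(y)$ be the total volume.

Starting at 0, lay out the jobs in nonincreasing order of size, as consecutive intervals of lengths $y_j$ that are closed on the left and open on the right. Let $\sigma(t)$ be the size of the job covering $t$, or 0 if there is none. For $b>0$,
$$\sigma(t)\ge b\iff\text{the jobs of size at least }b\text{ have mass greater than }t.\tag{4}$$
The *slots* of $y$ are the intervals $[r,r+1)$ for $r=0,1,\dots$, and a job *fits* the slots that its interval meets. Define
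$$R(y)=\sum_{r\ge1}\sigma(r)\ \le\ \int_0^\infty\sigma(t)\,dt=V(y).$$
If every slot receives at most one job that fits it, the jobs outside slot 0 have total size at most $R(y)$.

Call machine $i$ *critical* if $R(x_i)>1-\epsilon$. Filling the slots of a noncritical machine gives load at most $2-\epsilon$. Call a job *large* on $i$ if $p_{ij}>3/5$, and *small* on $i$ if $p_{ij}\le1/3$.

**Lemma 4.1** *If $i$ is critical, then in $x_i$ the large jobs have mass less than $10\epsilon$, and the small jobs have volume greater than $1/6-\epsilon$.*

**Proof:** A configuration has at most one job of size above $1/2$, and at most two of size above $1/3$. Hence $\sigma(1)\le1/2$ and $\sigma(2)\le1/3$. If the large jobs have mass $b$, then $b\le1$ and
$$\frac b{10}\le\int_0^1(\sigma(t)-\sigma(1))\,dt\le V(x_i)-R(x_i)<\epsilon.$$
The small jobs have volume at least $\int_2^\infty\sigma(t)\,dt\ge R(x_i)-\sigma(1)-\sigma(2)>1/6-\epsilon$. □

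The next lemma reverses the construction of Section 3. It extracts a game of small positive value from a vector whose $R$ is close to 1.

**Lemma 4.2** *Let $y\in P_i$, and suppose that:*

*(i) the jobs of size at least $\epsilon$ have mass at most $L+2$;*

*(ii) every configuration contained in the support of $y$ has at most $L^8$ such jobs; and*

*(iii) the jobs of size less than $\epsilon$ have volume at most $L\epsilon$.*

*Then $R(y)\le1-\epsilon$.*

**Proof:** Suppose $R(y)>1-\epsilon$. Let $d$ be the number of integers $r\ge1$ with $\sigma(r)\ge\epsilon$. By (4) and (i), $d\le L+1$. By (iii),
$$\sum_{r>d}\sigma(r)\le\sigma(d+1)+\int_{d+1}^\infty\sigma(t)\,dt\le(L+1)\epsilon.$$
Therefore
$$\sum_{r=1}^d\sigma(r)>1-(L+2)\epsilon\ge\frac12.\tag{5}$$
In particular, $d\ge1$ and $\sigma(1)\ge1/(2d)$.

Let $n_r(C)$ be the number of jobs of size at least $\sigma(r)$ in a configuration $C$. Form a matrix with a row for each configuration contained in the support of $y$, with columns $r=1,\dots,d$, and with entries $n_r(C)-r$. By (ii), the entries have absolute value at most $L^8$. Write $y$ as the mean of a random configuration. By (4), $\mathbf E[n_r]>r$ for every $r$, so the matrix has value $v>0$. Lemma 2.1 gives $v\ge(dL^8)^{-d}$.

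Put $\delta_r=\sigma(r)-\sigma(r+1)$ for $r<d$, and $\delta_d=\sigma(d)$. These numbers are nonnegative. A job contributes at most its own size to $\sum_r\delta_rn_r(C)$, so this sum is at most 1 for every row $C$. Averaging over an optimal row strategy gives
$$1\ge\sum_{r=1}^d\delta_r(r+v)=\sum_{r=1}^d\sigma(r)+v\,\sigma(1).$$
With (5), this yields $v<2d(L+2)\epsilon$. Hence
$$\frac1\epsilon<2(L+2)^2\big((L+1)L^8\big)^{L+1}=L^{9L+O(1)},$$
which contradicts $1/\epsilon\ge L^{10L}$ for large $L$. □

### 4.2 Algorithm

**Our approach.** A critical machine rarely receives a large job. We therefore put some of its low-weight jobs on *standby*, and reject them only if a large job arrives. If too little can be put on standby, what remains satisfies (i) and (iii) of Lemma 4.2. Condition (ii) may still fail, because many jobs may each be present to a very small extent. Such a job either contributes part of its weight to the machine's rejection budget, or is moved to a small random set of *host* machines.

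**Step 1 (offers and budgets).** Call job $j$ *thin* on a critical machine $i$ if $\epsilon\le p_{ij}\le1/3$ and $0<x_{ij}\le L^{-6}$. The *offer* $o_i$ is the restriction of $x_i$ to the thin jobs. If its volume exceeds $1/(100L)$, scale it down to that volume. Noncritical machines have $o_i=0$.

The *owners* of job $j$ are the $L^3$ machines with the largest positive values $o_{ij}$, with ties broken arbitrarily. If fewer than $L^3$ values are positive, all the corresponding machines are owners. Define the *budget*
$$W_i=\sum_jw_jx_{ij}+L^{-3}\sum_{j\text{ owned by }i}w_j.\tag{6}$$
Then $\sum_iW_i\le2W$.

**Step 2 (relocation).** Set $y_{ij}=x_{ij}$ if $i$ owns $j$, and $y_{ij}=x_{ij}-o_{ij}$ otherwise. Let $e_j=1-\sum_iy_{ij}$ be the amount removed from job $j$. Make each critical machine a *host*, independently with probability $1/L$. Call $j$ *lucky* if
$$2L\sum_{h\text{ a host}}o_{hj}\ge e_j.$$
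For each lucky $j$, choose values $0\le z_{hj}\le2L\,o_{hj}$ on the hosts with $\sum_hz_{hj}=e_j$. All other $z_{ij}$ are zero. Every host $h$ has $V(z_h)\le0.02$.

**Step 3 (standby).** We give each machine a *regular* vector $f_i$ and a *standby* vector $g_i$. A critical machine also gets a *price* $c_i$.

- If $i$ is noncritical, set $f_i=x_i$ and $g_i=0$.
- If $i$ is a host, choose $0\le g_i\le y_i$ of volume $0.03$, supported on small jobs with $w_j\le20W_ip_{ij}$. Set $f_i=y_i-g_i+z_i$ and $c_i=8W_i$.
- If $i$ is critical and not a host, call a small job *cheap* if $w_j\le(W_i/L)\min\{1,p_{ij}/\epsilon\}$, and *dear* otherwise. Let $g_i$ be the restriction of $y_i$ to the cheap jobs, scaled down to volume $\epsilon$ if its volume is larger. Set $f_i=y_i-g_i$ and $c_i=2W_i/L$.

The choice for a host is possible. By (6), the jobs with $w_j>20W_ip_{ij}$ have volume at most $1/20$. By Lemma 4.1, the available volume is thus at least $1/6-\epsilon-1/20-1/(100L)>0.03$.

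**Step 4 (matching).** Build the slots of every $f_i$ and, separately, of every $g_i$. Join each lucky job to the slots it fits. An edge that places a large job on a critical machine $i$ costs $c_i$, and all other edges cost 0. Compute a minimum-cost matching that covers the lucky jobs.

**Step 5 (rejection).** Reject the unlucky jobs. On each critical machine that received a large job, reject all jobs in the slots of $g_i$. Run the remaining jobs as matched.

### 4.3 Analysis

**Lemma 4.3** *Each job is unlucky with probability at most $\epsilon/L$.*

**Proof:** A job with $e_j=0$ is lucky. Otherwise $j$ has exactly $L^3$ owners. Let $\theta>0$ be the least of their values $o_{ij}$, and put
$$X=\sum_{h\text{ a host}}\min\{o_{hj}/\theta,\,1\}.$$
This is a sum of independent random variables in $[0,1]$, with mean $(L^3+e_j/\theta)/L\ge L^2$. If $X\ge\mathbf E[X]/2$, the hosts' offers add up to at least $\theta X\ge e_j/(2L)$, and $j$ is lucky. By the Chernoff bound, this fails with probability at most $\exp(-L^2/8)$. Since $\ln(1/\epsilon)<10(L+1)\ln(L+1)$, this is at most $\epsilon/L$ for large $L$. □

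The main step of the analysis is the following.

**Lemma 4.4** *Every machine $i$ has $R(f_i)\le1-\epsilon$.*

**Proof:** This holds by definition for noncritical machines. A host has $R(f_i)\le V(f_i)\le1-0.03+0.02\le1-\epsilon$.

So let $i$ be critical and not a host, and suppose $R(f_i)>1-\epsilon$. Since $0\le f_i\le x_i$ and $P_i$ is down-closed, we have $f_i\in P_i$. Also,
$$V(x_i-f_i)\le1-R(f_i)<\epsilon.\tag{7}$$
In particular $V(g_i)<\epsilon$. Thus $g_i$ was not scaled in Step 3, and $f_i$ vanishes on all cheap jobs.

Let $Q$ be the set of dear jobs owned by $i$. These jobs are thin, so each has weight greater than $W_i/L$. The two terms of (6) give, respectively,
$$\sum_{j\text{ dear}}x_{ij}\min\{1,p_{ij}/\epsilon\}\le L\qquad\text{and}\qquad|Q|\le L^4.\tag{8}$$
The jobs that are not small have mass at most 2. Hence (8) shows that $f_i$ satisfies (i) and (iii) of Lemma 4.2.

A thin job outside $Q$ is cheap or is not owned by $i$. In either case $x_{ij}-f_{ij}\ge o_{ij}$. By (7) and (8),
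$$V(o_i)<\epsilon+L^4\cdot L^{-6}<\frac1{100L}.$$
Thus $o_i$ was not scaled in Step 1, and so $f_{ij}=0$ for every thin job outside $Q$.

Consequently, a small job of size at least $\epsilon$ in the support of $f_i$ either lies in $Q$, or is dear with $x_{ij}>L^{-6}$. By (8), there are at most $L^4+L^7$ such jobs. A configuration has at most two jobs that are not small, and $L^4+L^7+2\le L^8$. So (ii) holds as well. Lemma 4.2 now gives $R(f_i)\le1-\epsilon$, a contradiction. □

**Lemma 4.5** *The algorithm always produces a partial schedule of makespan at most $2-\epsilon$. The expected weight of the rejected jobs is at most $201\,\epsilon W/L$.*

**Proof:** Every lucky job has $\sum_i(f_{ij}+g_{ij})=1$. The lengths of the overlaps between job intervals and slots therefore form a fractional matching that covers the lucky jobs. Steps 1–3 change only the coordinates of small jobs, so by Lemma 4.1 this fractional matching costs at most $10\epsilon\sum_{i\text{ critical}}c_i$. By integrality of the bipartite matching polytope, the matching in Step 4 exists and costs no more.

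A machine that runs only regular jobs has load at most $1+R(f_i)\le2-\epsilon$. This covers the noncritical machines, and the critical machines that received a large job. Any other machine has load at most
$$\Big(\frac35+V(f_i)\Big)+\Big(\frac13+V(g_i)\Big)\le\frac35+\frac13+1.02<2-\epsilon.$$

Next we bound the weight of the jobs in the slots of $g_i$. On a host, it is at most $20W_i(1/3+0.03)\le c_i$. On any other critical machine, the job in slot 0 weighs at most $W_i/L$. The others have total size at most $\epsilon$, and hence total weight at most $W_i/L$. So the bound $c_i$ holds there too. The weight of the rejected standby jobs is thus at most the cost of the matching.

The budgets do not depend on the choice of hosts, so $\mathbf E[c_i]\le8W_i/L+2W_i/L=10W_i/L$. Together with Lemma 4.3, the expected rejected weight is at most
$$\frac{\epsilon W}{L}+10\epsilon\cdot\frac{10}{L}\cdot2W=\frac{201\,\epsilon W}{L}.\qquad\square$$

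### 4.4 The per-user guarantee

We remove the weights by the multiplicative-weights method [2]. Put $\delta=402\epsilon/L$. By Markov's inequality, an expected number of at most two runs produces a schedule that rejects weight at most $\delta W$.

Start with unit weights, and perform $t=\lceil\delta^{-1}\log_2(2n)\rceil$ rounds. In each round, find such a schedule for the current weights, and double the weights of the jobs it rejects. If a job is rejected in $r$ rounds, then $2^r\le n(1+\delta)^t$, and hence
$$r\le\log_2n+t\delta\log_2e\le3\delta t.$$
A uniformly random one of the $t$ schedules therefore rejects each job with probability at most $3\delta$. Combining this with Theorem 3.3, we get:

**Theorem 4.6** *Let $\epsilon>0$ be sufficiently small. From any solution of $\mathrm{CLP}(T)$, one can sample a partial schedule whose makespan is always at most $(2-\epsilon)T$, and which rejects each job with probability $O(\rho(\epsilon))$. The expected running time is polynomial in the input size and $1/\epsilon$. For every fixed $k$, this rejection probability is optimal for $\mathrm{CLP}_k$ up to a constant factor.*

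For fixed $\xi>0$, one can in polynomial time either certify that $\mathrm{CLP}(T)$ is infeasible or solve $\mathrm{CLP}((1+\xi)T)$; see [5] and [17, Section 2]. Use this with $\xi=\epsilon/2$ in a binary search, and apply Theorem 4.6 with $2\epsilon$. For every sufficiently small fixed $\epsilon$, this gives makespan at most $(2-\epsilon)OPT$ and rejection probability $O(\rho(\epsilon))$, in expected polynomial time.

The two bounds also have a consequence for scheduling without rejection.

**Corollary 4.7** *On instances with at most $n$ jobs, the integrality gap of the configuration LP is $2-\Theta\big(\log n/(n\log\log n)\big)$.*

**Proof:** Let $\epsilon=a\log n/(n\log\log n)$ for a constant $a>0$. Then $\rho(\epsilon)=(a+o(1))/n$. If $a$ is large, the instance of Theorem 3.3 with $k=1$ has at most $n$ jobs, and its gap exceeds $2-\epsilon$. If $a$ is small, Lemma 4.5 with unit weights rejects less than one job in expectation. Some outcome then schedules every job with makespan at most $2-\epsilon$. □

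## 5 Discussion

We have found the order of the best rejection probability for the configuration LP near makespan 2. We now compare this with earlier work.

The closest lower bound we know of is that of Verschae & Wiese [17]. Their instances for makespan $2-\epsilon$ have exponentially many jobs in $1/\epsilon$, and rejecting a single job removes the gap. As noted in Section 1, one of their gadgets can be used to force an $\Omega(\epsilon^2)$ fraction. Our side machines follow that gadget. What we add is the correspondence with matrix games, in both directions.

On the algorithmic side, the pair $(1/2,1)$ is credited in [10] to Chekuri & Khanna [6]. At makespan $OPT$, a $1-1/e$ fraction of the jobs can be scheduled [9], and in fact slightly more [8]. Davies, Guruswami & Ren [7] schedule a $0.6533$ fraction within $\frac32OPT$, and point to the neighborhood of the pair $(1,2)$ as a regime of interest. Scaling the assignment LP by $1-\epsilon$ before applying the slot rounding of [16] gives rejection probability $\epsilon$ in that regime; Theorem 4.6 improves this to $o(\epsilon)$. Saha & Srinivasan [15] treat prescribed acceptance probabilities together with costs and profits, at a makespan factor of 3. Azar, Panigrahi & Vardi [3] recently showed that, under the Almost-Exponential Time Hypothesis, no polynomial-time algorithm achieves $(1,2-\epsilon)$ for a constant $\epsilon>0$. Under that hypothesis, some rejection is necessary.

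Two questions remain open. First, can a polynomial-time algorithm reject each job with probability $\epsilon^{1+\Omega(1)}$ at makespan $(2-\epsilon)OPT$? Theorem 3.3 rules out an analysis against $\mathrm{CLP}_k$ for fixed $k$. It does not rule out lift-and-project relaxations, since conditioning on the position of the special job exposes our instance. For instances with two finite sizes, Bamas et al. [4] achieve ratio $2-n^{-\gamma}$ without rejection, for any fixed $\gamma>0$. Second, our constants are large, and we do not know the exact tradeoff for the configuration LP at moderate values such as $\lambda=3/2$.

## Appendix

## A The Assignment LP

Here we determine the exact tradeoff for the LP used in [10]. Fix $\lambda\in[1,2)$. Put $\epsilon=2-\lambda$, which need not be small, and $p=1/(1+\epsilon)$. Note that $1-p=\epsilon p$.

**Lemma A.1** *The assignment LP supports no pair $(p',\lambda)$ with $p'>p$.*

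**Proof:** Take positive integers $a,b$ with $a/b<\epsilon$. There are $b$ machines, each with a job of size $1-a/b$ that can run nowhere else. Another $a$ jobs have size 1 on every machine. Spreading these evenly solves the LP with $T=1$. Any two jobs on one machine have total size at least $2-a/b>\lambda$. So at most $b$ of the $a+b$ jobs can run. Let $a/b$ tend to $\epsilon$. □

For the converse, we start from an LP solution $y$ with $T=1$, and assign all jobs by a rounding that follows Kumar et al. [13]. We then decide which jobs to reject. An edge $(i,j)$ is *floating* if $0<y_{ij}<1$.

**Phase 1.** Look for a nonzero vector $r$ on the floating edges such that $\sum_ir_{ij}=0$ for every job, and $\sum_jp_{ij}r_{ij}=0$ for every machine with at least two floating edges. Move $y$ along $r$ or $-r$ until a floating coordinate reaches 0 or 1, choosing the direction at random so that the expected change is zero. Repeat while such an $r$ exists.

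**Phase 2.** Apply the dependent rounding of [10, Theorem 2.3] to $y$. It preserves the mean of every coordinate, rounds each vertex's fractional degree to its floor or ceiling, and makes any two edges at a vertex nonpositively correlated. In particular, every job is assigned to exactly one machine.

Suppose $F$ edges are floating at the end of Phase 1. Each nontrivial equation involves at least two of them, so there are at most $F/2$ job equations and at most $F/2$ machine equations. Since the system has no nonzero solution, both counts equal $F/2$. Hence each machine then has zero or two floating edges.

**Lemma A.2** *After Phase 2, jobs can be rejected so that the makespan is at most $\lambda$ and each job is rejected with probability at most $\epsilon p$.*

**Proof:** Fix a machine. Condition on the history up to the first moment at which it has at most one floating edge, or up to the end of Phase 1 if that comes earlier. Its fractional load has not changed so far, and is at most 1. Let $a$ be the total size of the jobs already assigned to it fully. It has at most two floating jobs $u$, with sizes $b_u\le1$ and current values $y_u$. Job $u$ eventually arrives with probability $y_u$. It suffices to reject each job with probability at most $\epsilon p$, conditional on its being assigned to this machine. Call a floating job *bad* if $a+b_u>\lambda$.

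**Case 1: Some job is bad.** Let $\beta$ be the sum of the values of the bad jobs, and let $b$ be their least size. Then $2-\epsilon<a+b\le1+b(1-\beta)$, which gives $\beta<\epsilon\le1$. By degree preservation, at most one bad job arrives. If one does, then with probability $p$ we keep only that job, and otherwise we reject only that job. Both choices leave load at most $\lambda$.

An arriving bad job is rejected with probability $1-p=\epsilon p$. A fully assigned job is rejected with probability $\beta p\le\epsilon p$. By nonpositive correlation, the bound $\beta p$ also holds for a floating job that is not bad, conditional on its arrival.

**Case 2: No job is bad.** An overload is possible only if two floating jobs both arrive. Suppose an overload has positive probability. By degree preservation, this probability is $\beta=y_1+y_2-1$, and
$$2-\epsilon<a+b_1+b_2\le1+(1-y_1)+(1-y_2)=2-\beta.$$
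So $\beta<\epsilon$. When both jobs arrive, we reject one of them, choosing $u$ with probability $y_u/(y_1+y_2)$. Conditional on its arrival, $u$ is rejected with probability $\beta/(1+\beta)\le\epsilon p$. □

Lemmas A.1 and A.2 give:

**Theorem A.3** *For every $\lambda\in[1,2)$, the largest $p$ for which the assignment LP supports $(p,\lambda)$ is $1/(3-\lambda)$. This pair can be achieved in randomized polynomial time.*

At $\lambda=3/2$, the theorem gives acceptance probability $2/3$. Since $1/(3-\lambda)<\lambda/2$ for $1<\lambda<2$, no pair $(p,2p)$ with $1/2<p<1$ can be proved by comparison with this LP alone.
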